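# Delay–Bandwidth Bounds on the Order of Separable Kernel Operators in Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article bounds the number $q$ of basis functions that a separable kernel operator needs in controller synthesis. The plant is a coupled differential-difference equation with $n$ states, $m$ delay channels, one delay $r$, and a stable difference part. For every basis and every controller, a coercive separable Lyapunov-Krasovskii functional has $q\ge\beta r-2\sqrt{n\beta r}$. The constant $\beta$ is a frequency integral that measures the failure of the best constant small-gain scaling. For stabilizable plants of retarded type that satisfy a rank assumption on the imaginary axis, the operator form of the synthesis conditions of Miao, Peet and Gu is solved with $q\le(c\beta+o(1))r$ as $r\to\infty$. If $m\le2$, or if a second rank condition holds, then $c=1$ and the least order is $\beta r+o(r)$. Otherwise $c=m-1$. Examples show that the monomial basis can exceed an optimal basis in size by an arbitrarily large constant factor.

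## 1. Introduction

A complete quadratic Lyapunov-Krasovskii functional can be computed only after its kernels have been given a finite description. Polynomials are used in the sum-of-squares (SOS) method of Peet et al. (2009) and in the Legendre hierarchy of Seuret and Gouaisbaut (2015). More general bases are used in Feng et al. (2022). Bajodek et al. (2022) proved that the Legendre hierarchy succeeds for every exponentially stable retarded system with one delay, and estimated an order that suffices. Their estimate is an upper bound, for one basis and for stability analysis.

For synthesis, Peet (2016) developed convex dual conditions, and Miao, Peet and Gu (2017) extended this approach to the system

$$
\dot x(t)=Ax(t)+By(t-r)+Fu(t),\qquad y(t)=Cx(t)+Dy(t-r), \tag{1}
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $u\in\mathbb R^p$. They use separable kernels $Z^T(s)\Gamma Z(\theta)$. The number $q$ of rows of $Z$, which we call the order, is the size of the decision variable $\Gamma$ and of the matrices inverted to recover the controller. Their theory permits any continuously differentiable $Z$, while their implementation uses polynomials.

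This paper asks how far $q$ can be reduced when the basis, the multiplier and the controller are all free. We prove a lower bound that is linear in $r$. For $D=0$, under the assumptions of Theorem 6, we match its leading constant when $m\le2$ or a rank condition holds, and we match it within a factor $m-1$ otherwise. We know of no earlier lower bound of this kind that holds for all bases.

The constant is expressed through small-gain scalings. Zhang et al. (2001) related simple functionals to constant scalings, and frequency-dependent scalings are standard in the theory of Megretski and Rantzer (1997). What is determined here is the number of basis functions needed to pass from the former to the latter.

The idea is as follows. The dual system has trajectories on which the input has no influence, and a Lyapunov operator cannot increase along them. If its multiplier part increases on a subspace of such trajectories, its kernel must compensate on the whole subspace, so the order is at least the dimension of that subspace. This dimension is a time-bandwidth product, in the spirit of Landau and Pollak (1962). Conversely, sampling a frequency-dependent scaling at spacing about $2\pi/r$ produces a separable kernel. Positivity and invariance of the domain are then restored with $o(r)$ further basis functions.

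## 2. Preliminaries

Throughout, $D$ is Schur stable. The state $z(t)=(x(t),y_t)$ lies in $\mathcal H=\mathbb R^n\times L^2([-r,0];\mathbb R^m)$ with the standard inner product. Real quadratic forms are extended to Hermitian forms when needed. The positive index $\operatorname{ind}_+$ of a form is the supremum of the dimensions of subspaces on which it is positive definite. The negative index $\operatorname{ind}_-$ is defined likewise.

A self-adjoint operator $\mathcal P$ is *separable of order $q$* if, for $z=(\psi,\phi)$,

$$
\langle z,\mathcal Pz\rangle=\psi^TP\psi+2\psi^TH\mu+\mu^T\Gamma\mu+\int_{-r}^0\phi^TS\phi\,ds,\qquad \mu=\int_{-r}^0Z\phi\,ds. \tag{2}
$$

Here $Z(s)\in\mathbb R^{q\times m}$ is square integrable, and $S(s)$ is real, symmetric and piecewise continuous. We call $\mathcal P$ *smooth* if $Z$ and $S$ are continuously differentiable.

If $\mathcal P$ is coercive, rapidly oscillating test functions show that $S$ is uniformly positive definite. Its inverse is then separable of the same order, with basis $ZS^{-1}$, as in Miao et al. (2017, Theorem 3). Indeed, with $\mathcal P_0=\operatorname{diag}(I,S)$, the self-adjoint operator $\mathcal P^{-1}-\mathcal P_0^{-1}=\mathcal P_0^{-1}(\mathcal P_0-\mathcal P)\mathcal P^{-1}$ has range in $\mathbb R^n\times S^{-1}Z^T\mathbb R^q$.

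**Definition 1:** A coercive separable $\mathcal P$ is a *certificate* if $V(z)=\langle z,\mathcal P^{-1}z\rangle$ has the following property. For each $z(0)$ in a dense subset of $\mathcal H$, some $u\in L^2_{\rm loc}$ gives $V(z(t))\le V(z(0))$ for all $t\ge0$. The least order of a certificate is denoted by $q_*(r)$, and is infinite if there is none.

Thus every coercive separable Lyapunov-Krasovskii functional, for any state feedback, gives a certificate of the same order.

Let $\mathcal Az=(A\psi+B\phi(-r),\phi')$ and $\mathcal Fu=(Fu,0)$. The domain of $\mathcal A$ is

$$
X=\{(\psi,\phi)\in\mathbb R^n\times W^{1,2}:\ \phi(0)=C\psi+D\phi(-r)\}.
$$

In operator form, Proposition 1 of Miao et al. (2017) asks for a smooth, coercive, separable $\mathcal P$, a map $\mathcal Mz=M_0\psi+M_1\phi(-r)+\int M_2\phi$, and $\epsilon>0$ such that

$$
\mathcal PX\subset X,\qquad 2\langle z,(\mathcal{AP}+\mathcal{FM})z\rangle\le-\epsilon|\psi|^2\quad(z\in X). \tag{3}
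$$

Their SOS constraints are a sufficient test for these inequalities. Their inner product weights $\psi$ by $r$, which amounts to writing (1) in the coordinate $\sqrt r\,x$. Let $q_s(r)$ be the least order for which (3) is solvable in that coordinate. Then

$$
q_*(r)\le q_s(r).
$$

To see this, note that $\mathcal P$ is bijective on $\mathbb R^n\times W^{1,2}$, in which $X$ has finite codimension. Hence $\mathcal PX=X$, and $u=\mathcal{MP}^{-1}z$ gives $\dot V\le0$ for solutions starting in $X$.

Next, consider the equations

$$
\lambda\psi=A^T\psi+C^Ta,\qquad F^T\psi=0. \tag{4}
$$

Let $\mathcal L_\omega\subset\mathbb C^{n+m}$ be their solution space at $\lambda=i\omega$. For a Hermitian matrix $\Pi$, write

$$
b=B^T\psi+D^Ta,\qquad h_\Pi(\psi,a)=b^*\Pi b-a^*\Pi a.
$$

We call $\Pi$ a *scaling at $\omega$* if $h_\Pi$ is negative definite on $\mathcal L_\omega$. A scaling may be indefinite. Define

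$$
\nu(\Pi,\omega)=\operatorname{ind}_+\big(h_\Pi|_{\mathcal L_\omega}\big),\qquad
\beta=\inf_{\Sigma>0\ \rm real}\ \frac1{2\pi}\int_{\mathbb R}\nu(\Sigma,\omega)\,d\omega. \tag{5}
$$

Fix a real polynomial matrix $N(\lambda)$ whose columns form a basis of the solutions of (4) over the rational functions. The columns of $N(i\omega)$ form a basis of $\mathcal L_\omega$ for all but finitely many $\omega$. In this basis a constant form has a polynomial matrix, so its index is piecewise constant with finitely many pieces. Any $\Sigma>D\Sigma D^T$ is a scaling for large $|\omega|$, so $\beta$ is finite. It does not depend on $r$.

We use the strict Kalman-Yakubovich-Popov lemma in a form that needs no assumption on the system matrices.

**Lemma 1.** (Balakrishnan and Vandenberghe, 2003) Let $\sigma(v,a)$ be a real quadratic form that is negative definite on $\{v=0\}$. Suppose that $\sigma<0$ at every nonzero complex solution of $i\omega v=\mathbb Av+\mathbb Ba$, $\omega\in\mathbb R$. Then $2v^T\Theta(\mathbb Av+\mathbb Ba)+\sigma(v,a)$ is negative definite for some real symmetric $\Theta$.

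## 3. Lower Bound

A *pulse* on a compact interval is a complex pair $(\psi,a)\in W^{1,2}(\mathbb R)\times L^2(\mathbb R)$ that vanishes outside the interval and satisfies $\dot\psi=A^T\psi+C^Ta$ and $F^T\psi=0$.

**Lemma 2.** Let $\mathcal P$ be a certificate. Then $S$ is nonincreasing, after a change at finitely many points. Every pulse on $[0,T]$, $T\le r$, satisfies

$$
\int_0^T\big[b^*S(T-r-t)b-a^*S(-t)a\big]dt\le\mu_a^*\Gamma\mu_a-\mu_b^*\Gamma\mu_b, \tag{6}
$$

where $\mu_a=\int_0^T Z(-t)a\,dt$ and $\mu_b=\int_0^T Z(T-r-t)b\,dt$. In particular, the left side has positive index at most $q$.

**Proof.** Write $\|\phi\|_{\mathcal P}^2=\langle(0,\phi),\mathcal P(0,\phi)\rangle$. Suppose that real functions $\phi_1,\phi_2$ satisfy

$$
\int_{-r}^0\phi_1^Ty_T\,ds=\int_{-r}^0\phi_2^Ty_0\,ds \tag{7}
$$

for all solutions of (1). With the input from Definition 1, the Cauchy-Schwarz inequality gives

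$$
\langle(0,\phi_2),z(0)\rangle^2\le\|\phi_1\|_{\mathcal P}^2V(z(T))\le\|\phi_1\|_{\mathcal P}^2V(z(0)).
$$

The outer inequality extends to all $z(0)$ by density. Taking $z(0)=\mathcal P(0,\phi_2)$ yields $\|\phi_2\|_{\mathcal P}\le\|\phi_1\|_{\mathcal P}$. Adding real and imaginary parts extends this to complex functions.

First take $\phi_1=e^{iks}\phi(s)$, supported in $[-r,-T]$, and $\phi_2=\phi_1(\cdot-T)$. Then (7) holds. As $k\to\infty$, the moments against $Z$ tend to zero, so $\int\phi^*[S(s+T)-S(s)]\phi\,ds\le0$. This proves monotonicity.

For a pulse and any solution of (1),

$$
\frac d{dt}\,\psi(T-t)^Tx(t)=b(T-t)^Ty(t-r)-a(T-t)^Ty(t).
$$

Since $\psi(0)=\psi(T)=0$, integration gives (7) with $\phi_1(s)=a(-s)$ and $\phi_2(s)=b(T-r-s)$. This proves (6). Finally, $\operatorname{diag}(\Gamma,-\Gamma)$ has positive index $\operatorname{rank}\Gamma\le q$. ∎

**Lemma 3.** Let $S_0,S_1$ be Hermitian, and let $\nu(\omega)$ be the positive index of $b^*S_1b-a^*S_0a$ on $\mathcal L_\omega$. On the pulses on an interval of length $L$,

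$$
\operatorname{ind}_+\int(b^*S_1b-a^*S_0a)\,dt\ \ge\ \frac L{2\pi}\int_{\mathbb R}\nu\,d\omega-n.
$$

**Proof.** Take the interval $[0,L]$, and put $\omega_j=\theta+2\pi j/L$. Choose a positive subspace of dimension $\nu(\omega_j)$ in each $\mathcal L_{\omega_j}$. Consider finite sums $\sum_je^{i\omega_jt}(\psi_j,a_j)$ with coefficients in these subspaces. The exponentials are orthogonal on $[0,L]$, so the integral is positive definite on these sums.

Each sum has $\psi(L)=e^{i\theta L}\psi(0)$. The $n$ conditions $\psi(0)=0$ therefore make its extension by zero a pulse. Hence the index is at least $\sum_j\nu(\omega_j)-n$. Now average over $\theta\in[0,2\pi/L]$. ∎

**Theorem 4.** For every plant (1) with $D$ Schur stable and every $r>0$,

$$
q_s(r)\ge q_*(r)\ge\beta r-2\sqrt{n\beta r}.
$$

**Proof.** We may assume $\beta r>n$, since otherwise the bound is trivial. Let $k=\lceil\sqrt{\beta r/n}\,\rceil$, $L=r/k$ and $T=r-L$. For $1\le j<k$ and $t\in[(j-1)L,jL]$, monotonicity gives

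$$
S(T-r-t)=S(-L-t)\ge S(-jL)\ge S(-t).
$$

On this subinterval the integrand in (6) is thus at least $h_{S(-jL)}$, and $S(-jL)$ is real and positive definite. By Lemma 3, the pulses on the subinterval contribute a positive index of at least $\beta L-n$. The contributions of the $k-1$ subintervals add. Lemma 2 now gives

$$
q\ge(k-1)(\beta L-n)=\beta r-\frac{\beta r}k-n(k-1)\ge\beta r-2\sqrt{n\beta r}.\qquad∎
$$

Theorem 4 depends on the total width of the frequency bands on which constant scalings fail. The degree of a polynomial basis also depends on where these bands lie.

**Theorem 5.** Let $\Omega>0$. Suppose that, for every nonzero real $\Sigma\ge0$, we have $\nu(\Sigma,\omega)>0$ for infinitely many $\omega>\Omega$. Then, for all large $r$, no certificate has a polynomial $Z$ of degree $d\le\Omega r/2$.

**Proof.** Suppose that such certificates exist along a sequence $r\to\infty$. We may assume that $q\le m(d+1)$, that $\operatorname{tr}S(-r/2)=1$, and that $S(-r/2)\to\Sigma$. Choose $\omega_1>\Omega$ and $v$ with $h_\Sigma(N(i\omega_1)v)>0$. Choose $\delta>0$ with $(1-4\delta)\omega_1>\Omega$.

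We first show that $S_1=S(-r+\delta r)$ stays bounded. Let $\nu_r(\omega)$ be the positive index of $b^*S_1b-a^*S(-r/2)a$ on $\mathcal L_\omega$. Lemmas 2 and 3, with $T=L=\delta r$, show that $\int\nu_r\le2\pi(q+n)/(\delta r)$ is bounded. If $S_1$ were unbounded, then along a subsequence $\operatorname{tr}S_1\to\infty$ and $S_1/\operatorname{tr}S_1\to\Sigma'\ne0$. By hypothesis, for some $v'$ the value of $b^*\Sigma'b$ at $N(i\omega)v'$ is a nonzero nonnegative polynomial in $\omega$. Then $\liminf\nu_r\ge1$ almost everywhere, which contradicts Fatou's lemma.

We now construct a pulse that violates (6). Put

$$
\tau=\sqrt r,\qquad T=r-2\tau,\qquad t_0=r/2-\tau,\qquad l=(1-4\delta)r/2.
$$

Fix $\chi\in C_c^\infty(-\frac12,\frac12)$ of unit $L^2$ norm, and let $g(t)=\tau^{-1/2}\chi((t-t_0)/\tau)e^{i\omega_1t}$. Let $g_d$ be its orthogonal projection onto polynomials of degree at most $d$ on $[t_0-l,t_0+l]$, extended by zero.

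The Legendre operator $\mathcal J=-\partial_t(1-(t-t_0)^2/l^2)\partial_t$ commutes with this projection, and differentiation gives $\|(\mathcal J-\omega_1^2)g\|\to0$. Its eigenvalues on the range of the projection are $j(j+1)/l^2$, $j\le d$. These stay below $\omega_1^2$ by a fixed gap. Hence $\|g_d\|\to0$.

Fix $\eta\in C_c^\infty(-1,1)$ with $\int\eta(t)e^{-i\omega_1t}dt=1$. For large $r$,

$$
(\psi,a)=N(\partial_t)v\,\big(\eta*(g-g_d)\big)
$$

is a pulse on $[0,T]$. Convolution and differentiation preserve the vanishing of moments up to degree $d$, so $\mu_a=\mu_b=0$.

On the support of this pulse, the arguments of $S$ in (6) exceed $-r+\delta r$. Thus $S$ is uniformly bounded there, and dropping $g_d$ changes the left side by $o(1)$. What remains is supported in $[r/2-2\tau,r/2]$, where the integrand is at least $h_{S(-r/2)}$. It also equals $N(i\omega_1)v\,g+o(1)$ in $L^2$. The left side of (6) is therefore at least $h_\Sigma(N(i\omega_1)v)-o(1)>0$, while the right side is zero. ∎

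## 4. Controller Synthesis

In this section $D=0$. Consider the condition

$$
\operatorname{rank}\,[\,\lambda I-A-\zeta BC,\ F\,]=n. \tag{8}
$$

It says that (4) has no nonzero solution with $a=\zeta b$. We call the plant *stabilizable at $r$* if it passes the usual Hautus test, that is, if (8) holds for $\operatorname{Re}\lambda\ge0$ and $\zeta=e^{-\lambda r}$.

**Assumption 1:** Condition (8) holds at $\lambda=i\omega$, $|\zeta|=1$, for every real $\omega$. It holds at $\lambda=i\omega$, $|\zeta|\le1$, for all but finitely many $\omega$.

Let $G(\lambda)=C(\lambda I-A)^{-1}B$ and $G_u(\lambda)=C(\lambda I-A)^{-1}F$. Set $c=1$ if $m\le2$ or if

$$
\operatorname{rank}\,[\,G_u(\lambda),\ G(\lambda)G_u(\lambda)\,]=m\quad\text{for some }\lambda. \tag{9}
$$

Otherwise set $c=m-1$.

**Theorem 6.** Let $D=0$.

(i) Under Assumption 1, as $r\to\infty$ through delays at which the plant is stabilizable,

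$$
\beta r-2\sqrt{n\beta r}\le q_*(r)\le q_s(r)\le c\beta r+o(r).
$$

In particular, if $m\le2$ or (9) holds, both least orders equal $\beta r+o(r)$.

(ii) If one real $\Sigma>0$ is a scaling at every frequency, then $q_s(r)\le n+m$ at every delay at which the plant is stabilizable.

The proof uses four lemmas. The first constructs a scaling that differs from a constant by a matrix of small rank.

**Lemma 7.** Let Assumption 1 hold and let $\varepsilon>0$. There are a real $\Sigma>0$ and a $C^\infty$ Hermitian function $\Pi(\omega)=\overline{\Pi(-\omega)}$, equal to $\Sigma$ for large $|\omega|$, such that $\Pi(\omega)$ is a scaling at every $\omega$. Moreover, for all large $L$,

$$
\sum_{\omega\in(2\pi/L)\mathbb Z}\big[\operatorname{rank}(\Pi(\omega)-\Sigma)+\operatorname{ind}_-\Pi(\omega)\big]\le(c\beta+\varepsilon)L. \tag{10}
$$

**Proof.** A scaling exists at every $\omega$, by an argument of Rantzer (1996). If none existed, separation from the negative definite cone would give independent vectors $(\psi_j,a_j)\in\mathcal L_\omega$ with $\sum a_ja_j^*=\sum b_jb_j^*$. Then $[a_1\ a_2\cdots]=[b_1\ b_2\cdots]U$ for a unitary $U$. An eigenvector of $U$ gives a nonzero solution with $a=\zeta b$ and $|\zeta|=1$, contrary to Assumption 1.

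Choose $\Sigma$ within $\varepsilon/(2c)$ of the infimum in (5). It is a scaling for large $|\omega|$, so $h_\Sigma$ is nondegenerate on $\mathcal L_\omega$ for all but finitely many $\omega$. Thus there is a finite set $E$ outside which:

- $h_\Sigma$ is nondegenerate and $\nu=\nu(\Sigma,\omega)$ is locally constant;
- $i\omega I-A$ is invertible, and (8) holds for $|\zeta|\le1$;
- the rank in (9) is $m$ at $i\omega$, if (9) holds.

We claim that each $\omega\notin E$ has a scaling $\Pi>0$ with $\operatorname{rank}(\Pi-\Sigma)\le c\nu$. If $\nu=0$, take $\Pi=\Sigma$. Otherwise identify $\mathcal L_\omega$ with $\mathcal N=\ker G_u(i\omega)^T$, on which $b=\Phi a$ with $\Phi=G(i\omega)^T$.

By (8), the pair $(G_u(i\omega)^T,\Phi)$ is detectable. Output injection gives a Schur stable $\tilde\Phi$ that agrees with $\Phi$ on $\mathcal N$. Take $\Pi>0$ with $\Pi>\tilde\Phi^*\Pi\tilde\Phi$, and multiply it by a positive scalar that makes $\Pi-\Sigma$ singular. The rank is then at most $m-1\le(m-1)\nu$.

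If (9) holds, then $\mathcal N\cap\Phi\mathcal N=0$. In this case choose $\Pi-\Sigma\ge0$ of rank $\nu$, vanishing on $\Phi\mathcal N$ and equal, as a form on $\mathcal N$, to twice the positive part of $h_\Sigma$. Then $h_\Pi<0$. This proves the claim.

A scaling at $\omega$ remains a scaling nearby, by compactness of the unit sphere. Choose $\Omega$ so that $\Sigma$ is a scaling on $[\Omega,\infty)$. Cover $[0,\Omega]$ by finitely many intervals, each carrying a constant scaling chosen as above. Let those centered in $E$ be arbitrarily short, and let the others avoid $E$. This gives a step function whose values are scalings on the closures of their steps.

Extend it to $\omega<0$ by conjugation and convolve it with a narrow, even, nonnegative mollifier. The scalings at a given frequency form a convex set, so the result is a scaling everywhere. The summand in (10) is at most $c\nu$, except on finitely many intervals of arbitrarily small total length, where it is at most $2m$. Counting grid points proves (10). ∎

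The adjoint generator is $\mathcal A^*z=(A^T\psi+C^T\phi(0),-\phi')$, with domain

$$
X_*=\{(\psi,\phi)\in\mathbb R^n\times W^{1,2}:\ \phi(-r)=B^T\psi\}.
$$

For $z\in X_*$ write $a=\phi(0)$ and $b=\phi(-r)$. We first work with the inequality

$$
\mathcal D_{\mathcal P}(z):=2\langle\mathcal Pz,\mathcal A^*z\rangle\le\rho|F^T\psi|^2-\epsilon\|z\|^2\quad(z\in X_*), \tag{11}
$$

required for some $\rho,\epsilon>0$. We put $\mathcal G=\rho\mathcal{FF}^*$.

**Lemma 8.** Let $\Pi$ be as in Lemma 7. For all large $r$, there is a smooth separable solution $\mathcal P$ of (11), with $S(s)>0$, whose order satisfies

$$
q+\operatorname{ind}_-\mathcal P\le(c\beta+\varepsilon)r+O(1).
$$

If a real $\Sigma>0$ is a scaling at every frequency, then for every $r$ there is such a solution with $q=0$ and $\operatorname{ind}_-\mathcal P\le n$.

**Proof.** There are $\rho,\delta>0$ such that

$$
h_{\Pi(\omega)}-\rho|F^T\psi|^2\le-10\delta(|\psi|^2+|a|^2+|b|^2) \tag{12}
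$$

whenever $i\omega\psi=A^T\psi+C^Ta$. Otherwise, letting $\rho\to\infty$ and $\delta\to0$, unit counterexamples would have a limit with $F^T\psi=0$ and $h\ge0$. At a finite frequency this contradicts the scaling property. At infinite frequency the limit has $\psi=0$ and $h=-a^*\Sigma a<0$. Letting $\omega\to\infty$ in (12) also gives $\Sigma\ge10\delta I$.

Write $\Pi(\omega)-\Sigma=\int\kappa(t)e^{i\omega t}dt$. Then $\kappa$ is a real Schwartz function with $\kappa(-t)=\kappa(t)^T$. The functions $e^{-jt}$, $j\ge1$, span a dense subspace of $L^1(0,\infty)$. Choose a real $\tilde\kappa(t)=\sum_{j=1}^JK_je^{-jt}$ and $r_1>0$ such that

$$
\int_0^\infty\|\kappa-\tilde\kappa\|\,dt\le\delta,\qquad\int_{|t|\ge r_1}\|\kappa\|\,dt\le\delta.
$$

Let $\dot v=\mathbb Av+\mathbb Ba$, with $v=(\psi,\xi_1,\eta_1,\dots,\xi_J,\eta_J)$, denote the system

$$
\dot\psi=A^T\psi+C^Ta,\qquad\dot\xi_j=-j\xi_j+b,\qquad\dot\eta_j=j\eta_j-a,
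$$

and set

$$
\sigma=b^T\Sigma b-a^T\Sigma a+2\sum_j\big(b^TK_j^T\xi_j-a^TK_j\eta_j\big).
$$

At frequency $\omega$ we have $\xi_j=b/(j+i\omega)$ and $\eta_j=a/(j-i\omega)$. Thus $\sigma=h_{\tilde\Pi(\omega)}$, where

$$
\tilde\Pi(\omega)=\Sigma+\sum_j\Big(\frac{K_j}{j-i\omega}+\frac{K_j^T}{j+i\omega}\Big),\qquad\|\tilde\Pi(\omega)-\Pi(\omega)\|\le2\delta.
$$

By (12) and Lemma 1, there are $\Theta$ and $\gamma>0$, independent of $r$, with

$$
2v^T\Theta(\mathbb Av+\mathbb Ba)+\sigma+7\delta(|a|^2+|b|^2)\le\rho|F^T\psi|^2-\gamma(|v|^2+|a|^2). \tag{13}
$$

Let $L=r+r_1$ and $\omega_j=2\pi j/L$. Poisson summation gives

$$
\kappa_L(t):=\sum_{j\in\mathbb Z}\kappa(t+jL)=\frac1L\sum_{j\in\mathbb Z}(\Pi(\omega_j)-\Sigma)e^{-i\omega_jt}.
$$

The error $e(t)=\|\kappa_L(t)-\tilde\kappa(t)\|$ satisfies $\int_0^re\le2\delta$. Put

$$
w(s)=e(s+r)+e(-s)+\delta/r,\qquad S(s)=\Sigma+I\int_s^0w,
$$

so that $S(0)=\Sigma$ and $S(-r)\le\Sigma+5\delta I$. Define $v(z)$ by $\xi_j=\int e^{-j(s+r)}\phi\,ds$ and $\eta_j=\int e^{js}\phi\,ds$, and let

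$$
\langle z,\mathcal Pz\rangle=v(z)^T\Theta v(z)+\int\phi^TS\phi\,ds+\iint\phi(s)^T\kappa_L(s-\theta)\phi(\theta)\,ds\,d\theta. \tag{14}
$$

For $z\in X_*$, integration by parts gives $v(\mathcal A^*z)=\mathbb Av+\mathbb Ba+O(e^{-r})(|a|+|b|)$. The kernel $\kappa_L'(s-\theta)$ is skew-symmetric, so the last two terms of (14) contribute to $\mathcal D_{\mathcal P}$ the quantity

$$
b^TS(-r)b-a^T\Sigma a-\int w|\phi|^2+2b^T\!\int\kappa_L(s+r)^T\phi-2a^T\!\int\kappa_L(-s)\phi.
$$

Replace $\kappa_L$ by $\tilde\kappa$, and bound the errors using $2|b||\phi|\le|b|^2+|\phi|^2$ and its analogue for $a$. The quantity is then at most $\sigma+7\delta(|a|^2+|b|^2)-(\delta/r)\|\phi\|^2$. For large $r$, (13) absorbs the $O(e^{-r})$ term, and (11) follows.

The last term of (14) is a real symmetric form of rank at most $\sum_j\operatorname{rank}(\Pi(\omega_j)-\Sigma)$, with a trigonometric basis. The first term adds $2Jm$ to the order. By Parseval's identity, the last two terms together are at least

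$$
\frac1L\sum_j\hat\phi_j^*\Pi(\omega_j)\hat\phi_j,\qquad\hat\phi_j=\int_{-r}^0e^{i\omega_js}\phi\,ds.
$$

Hence $\operatorname{ind}_-\mathcal P\le\sum_j\operatorname{ind}_-\Pi(\omega_j)+n+2Jm$, and (10) gives the stated bound.

For a constant scaling take $\kappa=0$ and $J=0$. There is then no $O(e^{-r})$ term, so every $r$ is allowed. ∎

The next step removes the negative directions. It adapts the classical relation between solutions of a Riccati equation and invariant subspaces (Willems, 1971).

**Lemma 9.** Let the plant be stabilizable at $r$. Let $\mathcal P$ be a smooth separable solution of (11) of order $q$, with $S(s)>0$. Then (11) has a coercive smooth separable solution of order at most $q+\operatorname{ind}_-\mathcal P$.

**Proof.** We have $\mathcal D_I(z)=2\psi^T(A^T\psi+C^Ta)+|b|^2-|a|^2\le{\rm const}\,|\psi|^2$. Also, $\mathcal P$ is a finite-rank perturbation of a coercive operator. After adding a small positive multiple of $I$, we may therefore assume that it is invertible.

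Let $\mathcal Q$ be the symmetric bilinear form on $X_*$ with $\mathcal Q(z,z)=\langle z,\mathcal Gz\rangle-\mathcal D_{\mathcal P}(z)\ge\epsilon\|z\|^2$. Put $\mathcal B=\mathcal A^*-\mathcal P^{-1}\mathcal G$. Then

$$
2\langle\mathcal Pz,\mathcal Bz\rangle=-\mathcal Q(z,z)-\langle z,\mathcal Gz\rangle. \tag{15}
$$

The operator $\mathcal B^*$ generates a retarded system with distributed delay. Its semigroup is compact for $t\ge r$, and so is that of $\mathcal B$. The spectral decomposition of eventually compact semigroups (Engel and Nagel, 2000, Section V.3) gives invariant subspaces $\mathcal H=\operatorname{ran}\mathcal W\oplus\mathcal H_s$. Here $\mathcal W:\mathbb R^k\to X_*$ is injective, $\mathcal{BW}=\mathcal W\Lambda$, the spectrum of $\Lambda$ lies in the closed right half-plane, and the semigroup is exponentially stable on $\mathcal H_s$.

Integrating (15) shows that the form of $\mathcal P$ is nonnegative on $\mathcal H_s$. Let $Y=-\mathcal W^*\mathcal{PW}$, and let $Q_W>0$ be the matrix of $\mathcal Q$ on $\operatorname{ran}\mathcal W$. By (15),

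$$
Y\Lambda+\Lambda^TY=Q_W+\mathcal W^*\mathcal{GW}>0.
$$

Thus $\Lambda$ has no imaginary eigenvalue, $Y>0$, and $k=\operatorname{ind}_-\mathcal P$.

Let $\Delta>0$ solve $\Delta\Lambda+\Lambda^T\Delta=Q_W$. The pair $(\mathcal F^*\mathcal W,\Lambda)$ is observable. Otherwise $\mathcal A^*$ would have an eigenvector $(\psi,e^{-\lambda(s+r)}B^T\psi)$ with $F^T\psi=0$ and $\operatorname{Re}\lambda>0$, contrary to stabilizability. Subtracting the two Lyapunov equations therefore gives $Y>\Delta$. Define

$$
\mathcal P_+=\mathcal P+\mathcal{PW}\Delta^{-1}\mathcal W^*\mathcal P.
$$

The equation $\mathcal{BW}=\mathcal W\Lambda$ shows that the function components of $\mathcal W$ are continuously differentiable. So $\mathcal P_+$ is smooth and separable of order at most $q+k$.

Write $z=\mathcal W\alpha+z'$ with $\mathcal W^*\mathcal Pz'=0$. Then

$$
\langle z,\mathcal P_+z\rangle=\alpha^T(Y\Delta^{-1}Y-Y)\alpha+\langle z',\mathcal Pz'\rangle.
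$$

The matrix in the first term is positive definite. The second term is nonnegative because $k=\operatorname{ind}_-\mathcal P$. If $\mathcal P_+z=0$, then $\alpha=0$ and $\mathcal Pz'=0$, so $z=0$. Being nonnegative, injective and Fredholm, $\mathcal P_+$ is coercive.

Finally, let $z\in X_*$ and $v=\Delta^{-1}\mathcal W^*\mathcal Pz$. The definitions of $\mathcal Q$ and $\mathcal B$ give

$$
\langle\mathcal{PW}v,\mathcal A^*z\rangle=-\mathcal Q(\mathcal Wv,z)-v^T\Lambda^T\Delta v=-\mathcal Q(\mathcal Wv,z)-\tfrac12\mathcal Q(\mathcal Wv,\mathcal Wv).
$$

Therefore $\mathcal D_{\mathcal P_+}(z)=\langle z,\mathcal Gz\rangle-\mathcal Q(z+\mathcal Wv,z+\mathcal Wv)$. Since $z+\mathcal Wv=\mathcal P^{-1}\mathcal P_+z$ and $\mathcal P^{-1}\mathcal P_+$ is invertible, $\mathcal P_+$ satisfies (11). ∎

It remains to make $X$ invariant. A thin boundary layer does this at the cost of $m$ basis functions.

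**Lemma 10.** If (11) has a coercive smooth separable solution of order $q$, then (3) has a solution of order at most $q+m$.

**Proof.** Write $\mathcal P=\operatorname{diag}(0,S)+\mathcal E\Theta\mathcal E^*$, where $\mathcal E(v_1,v_2)=(v_1,Z^Tv_2)$ and $\Theta$ collects $P,H,\Gamma$. Extend $\mathcal A$ to $\mathbb R^n\times W^{1,2}$ by its formula, and put $\ell z=\phi(0)-C\psi$. Integration by parts gives, on $X_*$,

$$
\mathcal D_{\mathcal P}(z)=f(z)-a^TS(0)a-2a^Tg,\qquad g=\ell\mathcal E\Theta\mathcal E^*z,
$$

where

$$
f(z)=\psi^TBS(-r)B^T\psi+\int\phi^TS'\phi\,ds+2\langle\mathcal{AE}\Theta\mathcal E^*z,z\rangle.
$$

Both $f$ and $g$ are continuous on $\mathcal H$. The pairs $(z,\phi(0))$, $z\in X_*$, are dense in $\mathcal H\times\mathbb R^m$. We may therefore maximize over $a$ in (11), which yields

$$
f(z)+g^TS(0)^{-1}g\le\rho|F^T\psi|^2-\epsilon\|z\|^2\quad(z\in\mathcal H). \tag{16}
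$$

For $\delta>0$, define $\mathcal P_\delta$ and $f_\delta$ by replacing $S$ and $\mathcal E$ with

$$
S_\delta(s)=S(s)-e^{s/\delta}S(0),\qquad\mathcal E_\delta v=\mathcal Ev-(0,e^{s/\delta}\ell\mathcal Ev).
$$

Then $S_\delta(0)=0$ and $\ell\mathcal E_\delta=0$. Consequently $\mathcal P_\delta X\subset X$, and $\mathcal D_{\mathcal P_\delta}=f_\delta$ on $X_*$. The order of $\mathcal P_\delta$ is at most $q+m$.

As $\delta\to0$, we have $\mathcal E_\delta\to\mathcal E$ in norm and $\mathcal P_\delta\to\mathcal P$ strongly. With $g_\delta=\ell\mathcal E\Theta\mathcal E_\delta^*z$,

$$
f_\delta(z)=f(z)+o(1)\|z\|^2-\int_{-r}^0\frac{e^{s/\delta}}\delta\big(\phi^TS(0)\phi+2\phi^Tg_\delta\big)ds.
$$

By completing the square, the last term is at most $g_\delta^TS(0)^{-1}g_\delta$. For small $\delta$, (16) thus gives

$$
f_\delta(z)\le\rho|F^T\psi|^2-\tfrac\epsilon2\|z\|^2. \tag{17}
$$

By (11), $\mathcal B=\mathcal A^*-\frac12\mathcal P^{-1}\mathcal G$ generates an exponentially stable semigroup. Since $\mathcal G$ has finite rank, $\mathcal P_\delta\mathcal P^{-1}\mathcal G\to\mathcal G$ in norm. So (17) gives $\langle\mathcal P_\delta z,\mathcal Bz\rangle\le0$ for small $\delta$, and integration shows that $\mathcal P_\delta\ge0$.

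For $z\in X$, let $\alpha=\phi(-r)-B^T\psi$. Another integration by parts gives

$$
2\langle z,\mathcal{AP}_\delta z\rangle=f_\delta(z)-\alpha^TS_\delta(-r)\alpha\le f_\delta(z)
$$

for small $\delta$. Also $2\langle z,\mathcal Az\rangle\le{\rm const}\,|\psi|^2$ on $X$. Hence, for small $\eta>0$, the coercive operator $\mathcal P_\delta+\eta I$ solves (3) with $\mathcal Mz=-\frac\rho2F^T\psi$. ∎

**Proof of Theorem 6.** The lower bound is Theorem 4. Lemmas 7–9 give a coercive solution $\mathcal P$ of (11) of order at most $(c\beta+\varepsilon)r+O(1)$. In case (ii), Lemmas 8 and 9 give one of order at most $n$. With $\mathcal T=\operatorname{diag}(\sqrt r\,I,I)$, the operator $\mathcal{TPT}$ has the same order and solves (11) for the plant written in the coordinate $\sqrt r\,x$. Apply Lemma 10 to that plant. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 11.** Condition (9) holds for generic data when $n\ge m$ and $2p\ge m$, since it can be met with $A=0$ and $C=[I\ \ 0]$. If the pair $(G(\lambda),G_u(\lambda))$ is controllable for one $\lambda$, then (8) can fail at only finitely many $\lambda$. Assumption 1 then holds with $A+\alpha I$ in place of $A$ for all but finitely many real $\alpha$.

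**Remark 12.** The lower bounds apply to every implementation of (3), including SOS. They do not cover functionals outside (2), such as those with semiseparable kernels or derivative terms. The upper bound concerns the operator conditions (3) and uses nonpolynomial functions.

We close with three examples. First consider

$$
\dot x_1=x_2-x_3-x_1(t-r),\qquad\dot x_2=x_3(t-r),\qquad\dot x_3=u, \tag{18}
$$

with $y=(x_1,x_3)$. The solutions of (4) are the multiples of

$$
\psi=(\lambda,1,0),\qquad a=(\lambda^2,\lambda),\qquad b=(-\lambda,1).
$$

The equation $a=\zeta b$ forces $\lambda=\zeta=0$. Thus Assumption 1 holds, and the plant is stabilizable at every delay. For real symmetric $\Sigma$,

$$
h_\Sigma=(1-\omega^2)(\Sigma_{11}\omega^2+\Sigma_{22}).
$$

For every $\Sigma>0$ this is positive exactly when $|\omega|<1$, so $\beta=1/\pi$. Both least orders for (18) are therefore $r/\pi+o(r)$.

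Second, take the matrices of (18), fix $\omega_0>0$, and form the six-state plant

$$
\dot x=Ax-\omega_0\tilde x+By(t-r)+Fu,\qquad\dot{\tilde x}=\omega_0x,\qquad y=Cx.
$$

For $\lambda\ne0$, equations (4) reduce to those of (18) with $\lambda$ replaced by $\lambda+\omega_0^2/\lambda$. At $\lambda=0$, condition (8) holds for every $\zeta$. Hence (8) fails only at $\lambda=\pm i\omega_0$, $\zeta=0$, and Theorem 6 applies at all large delays.

Every nonzero real $\Sigma\ge0$ has $\nu=1$ on $\{0<|\omega-\omega_0^2/\omega|<1\}$. This set has measure $2$ and contains an interval to the right of $\omega_0$. Elsewhere $\nu=0$ almost everywhere, so the least order is again $r/\pi+o(r)$. By Theorem 5, however, polynomial kernels need degree $d>\omega_0r/2$ for large $r$. The monomial basis then has $2(d+1)>\omega_0r$ rows. It exceeds an optimal basis by an asymptotic factor of at least $\pi\omega_0$, which can be arbitrarily large.

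Finally, the numerical example of Miao et al. (2017) has the same dimensions but falls under Theorem 6(ii). Its matrix $A$ has no imaginary eigenvalue, $G=\operatorname{diag}(g_1,g_2)$ and $G_u=(2g_1,g_2)^T$, where

$$
g_1=\frac{-0.1(\lambda+0.5)}{\lambda^2+0.5\lambda+0.25},\qquad g_2=\frac1{\lambda+0.9}.
$$

The space $\mathcal L_\omega$ is spanned by the solution with $a=(g_2,-2g_1)$ and $b=g_1g_2(1,-2)$. With $t=4\omega^2$, we have $|g_1|^2=0.04(1+t)/(1-t+t^2)<0.12$. Thus $|b|^2<|g_2|^2\le|a|^2$, and $\Sigma=I$ is a scaling everywhere. Order $8$ suffices at every delay at which that plant is stabilizable.

## 5. CONCLUSIONS

No choice of basis or controller reduces the order of a coercive separable functional below $\beta r-2\sqrt{n\beta r}$. For stabilizable retarded plants that satisfy Assumption 1, the leading term is exact when $m\le2$ or (9) holds. In these cases the requirement that the domain be invariant costs nothing to leading order, while the monomial basis can cost an arbitrarily large factor. For the other retarded plants covered by Theorem 6, the growth rate is determined only within a factor $m-1$. Closing that gap, and proving an upper bound for $D\ne0$, remain open.
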